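\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\bb}{\bar{\bm{\theta}}}
\newcommand{\svar}{\sigma_{\mathrm{var}}}
\newcommand{\sbias}{\sigma_{\mathrm{bias}}}
\newcommand{\sglob}{\sigma_{\mathrm{global}}}
\newcommand{\Gl}{G_{\mathrm{local}}^r}
\newcommand{\Gg}{G_{\mathrm{global}}^r}
\newcommand{\Tl}{\mathcal{T}_{\mathrm{local}}(r)}
\newcommand{\Tg}{\mathcal{T}_{\mathrm{global}}(r)}

\title{Count the Local Steps:\\ A Short Convergence Proof for ``Learn Locally, Correct Globally''}
\author{Claude}
\date{Autonomous unpublished manuscript}

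\begin{document}
\maketitle

\begin{abstract}
\emph{Learn Locally, Correct Globally} (LLCG) trains a graph neural network by alternating biased gradient steps on $P$ machines with unbiased correction steps on a server. The main theorem of Ramezani et al.\ states that the average squared gradient norm after $T$ steps is $\mathcal{O}(1/\sqrt{PT})$. We give a self-contained proof in under a page. The hypothesis on the local schedule already forces the learning rates of all local steps to have a bounded sum, so it suffices to bound the error of each local step by a constant. The proof applies to every number of correction steps. Its constant depends on the growth factor $\rho>1$ of the schedule, and an example shows that this is unavoidable for the theorem as printed. The appendix of the original paper prescribes a different number of correction steps. For that choice, a second short argument gives the same rate uniformly in $\rho$.
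\end{abstract}

\section{Introduction}

A graph that is too large for one machine can be split into subgraphs, with a copy of a Graph Neural Network (GNN) trained on each. The copies do not see the edges between subgraphs, so their gradients are biased, and averaging the copies does not remove the bias. \citet{llcg} proposed LLCG, in which a server holding the whole graph takes $S$ unbiased steps after every averaging. Their main result, Theorem~2 of that paper, gives the rate $\mathcal{O}(1/\sqrt{PT})$ with no residual error.

Their proof uses three lemmas, on the variance of the averaged gradient, the spread of the local gradients and the drift of the local models. It combines these with the descent calculation for their Theorem~1, and then chooses $S$ so that negative terms cancel the bias in each round.

In this paper we replace that argument by a count. Under the hypotheses of the theorem there are only $\mathcal{O}(1/\eta)$ local steps, where $\eta$ is the learning rate. This fact does two jobs. It keeps the local models within a constant distance of each other, and it shows that the biased steps are an $\mathcal{O}(1/\sqrt{PT})$ fraction of all steps. The usual descent inequality then proves the theorem (Theorem~\ref{thm:main}). There is no cancellation to arrange and no need to show that the drift is small.

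The formula for $S$ in the original statement differs from the one reached in the original appendix. Theorem~\ref{thm:main} covers both, with the growth factor $\rho>1$ treated as a constant. For completeness we also settle what happens if $\rho$ may tend to $1$ as $T$ grows. The printed formula then fails (Proposition~\ref{prop:example}), whereas the formula of the appendix still gives the full rate (Theorem~\ref{thm:uniform}). Neither of these two results is needed for Theorem~\ref{thm:main}.

\medskip
\noindent\textbf{Related works.~}
Earlier work enters in two ways.
(1)~\emph{Analyses of SGD and local SGD.} The telescoping descent argument is that of \citet{gl}, and its form for biased gradients appears in \citet{as}. Following the average of the local models is standard \citep{stich,yyz}. The first two lemmas of \citet{llcg} parallel those of \citet{yjy}. Our one-line bound on the distance between two machines is a growth recursion of the kind used by \citet{hrs}.
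(2)~\emph{Learning on the server.} \citet{safari} alternate at random between client rounds and server steps. \citet{mai} analyze server learning through a fixed convex combination of the client and server losses, and they also use the identity in Lemma~\ref{lem:descent} below. Our proof of Theorem~\ref{thm:uniform} uses such a combination, with a weight that depends on $PT$, together with the cancellation idea of \citet{llcg}. We know of no earlier proof of the LLCG theorem other than the original one. No result from these papers is assumed below.

\section{Background and problem formulation}

\noindent\textbf{Losses.~}
Let $\cL$ be the training loss on the whole graph. Let $\cL_p$ be the loss on the nodes of machine $p$ computed from its own subgraph, which \citet{llcg} write as $\cL_p^{\mathrm{local}}$. Let $\cL_p^{\mathrm{full}}$ be the loss on the same nodes computed from the whole graph. All three are averages of one per-node loss, such as the cross entropy, which we take to be nonnegative.

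\medskip
\noindent\textbf{The algorithm.~}
LLCG has hyper-parameters $K\ge1$, $\rho>1$ and an integer $S\ge0$, and runs for $R$ rounds. The theorem uses one learning rate $\eta$ for both the machines and the server. Round $r$ proceeds as follows.
\begin{enumerate}
\item Each machine $p$ starts from the server's model and takes $K_r=\lfloor K\rho^r\rfloor$ steps $\bt_p^{t+1}=\bt_p^t-\eta v_p^t$. Here $v_p^t$ is a stochastic gradient of $\cL_p$ at $\bt_p^t$, computed with neighbor sampling.
\item The server averages the $P$ models and takes $S$ steps $\bb^{t+1}=\bb^t-\eta v^t$. Here $v^t$ is a stochastic gradient of $\cL$ at $\bb^t$, computed with all neighbors.
\end{enumerate}
We write $\Tl$ and $\Tg$ for the times in these two phases. As in Appendix~C of \citet{llcg}, the total number of steps is
\[
T=N+RS,\qquad\text{where } N=\sum\nolimits_{r=1}^R K_r .
\]
At local times put $\bb^t=\frac1P\sum_p\bt_p^t$ and $v^t=\frac1P\sum_p v_p^t$. Then $\bb^{t+1}=\bb^t-\eta v^t$ for all $t=1,\dots,T$, starting from a fixed model $\bb^1$.

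\section{Theoretical Analysis}

\subsection{Notations and assumptions}

We work in the setting of \citet{llcg}, including the conventions that appear only in their proofs. The functions $\cL$ and $\cL_p$ are $L$-smooth, meaning that their gradients are $L$-Lipschitz, and $\frac1P\sum_p\nabla\cL_p^{\mathrm{full}}=\nabla\cL$. The gradient discrepancy is $\kappa^2=\kappa_{\mathbf A}^2+\kappa_{\mathbf X}^2$, where for all $p$ and $\bt$
\[
\|\nabla\cL_p(\bt)-\nabla\cL_p^{\mathrm{full}}(\bt)\|\le\kappa_{\mathbf A},\qquad
\|\nabla\cL_p^{\mathrm{full}}(\bt)-\nabla\cL(\bt)\|\le\kappa_{\mathbf X}.
\]
Mini-batches are drawn independently, and $\E_t$ denotes expectation given everything before step $t$.

\begin{assumption}\label{as:local}
At local times, $\E_t\|v_p^t-\E_tv_p^t\|^2\le\svar^2$ and $\|\E_tv_p^t-\nabla\cL_p(\bt_p^t)\|\le\sbias$.
\end{assumption}

\begin{assumption}\label{as:server}
At server times, $v^t$ is the average over $p$ of independent unbiased estimates of $\nabla\cL_p^{\mathrm{full}}(\bb^t)$, each with variance at most $\sglob^2$.
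\end{assumption}

All iterates are then square integrable. We abbreviate
\[
\sigma=\max\{\svar,\sglob\},\qquad B=\sqrt2\,\kappa+\sbias+\svar,\qquad h^t=\frac1P\sum\nolimits_p\nabla\cL_p(\bt_p^t),
\]
and set $\Gl=\min_{t\in\Tl}\E\|h^t\|^2$ and $\Gg=\min_{t\in\Tg}\E\|\nabla\cL(\bb^t)\|^2$.

\subsection{Convergence via counting local steps}

The theorem of \citet{llcg} asserts the rate $\mathcal{O}(1/\sqrt{PT})$ when
\begin{equation}\label{eq:hyp}
\eta=\sqrt{P/T},\qquad T\ge L^2P,\qquad \sum_{r=1}^RK^2\rho^{2r}\le\frac{R\,T^{1/2}}{32L^2P^{3/2}},
\end{equation}
and
\begin{equation}\label{eq:Sprinted}
S=\max_{r\le R}\Big(\frac{\kappa^2+2\sbias^2}{1-\eta L}-\Gl\Big)\frac{K\rho^r}{\Gl}.
\end{equation}
We prove it without using Eq.~\ref{eq:Sprinted}.

\begin{theorem}[Convergence of LLCG]\label{thm:main}
Suppose that Assumptions~\ref{as:local} and~\ref{as:server} and Eq.~\ref{eq:hyp} hold, and let $c=1/(3\ln\rho)$. Then, for every $S$,
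\[
\frac1T\sum_{t=1}^T\E\|\nabla\cL(\bb^t)\|^2\le\frac{2\cL(\bb^1)+L\sigma^2+4ce^{2c}B^2/L}{\sqrt{PT}}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:main}. The numerator does not depend on $P$, $T$, $K$, $R$ or $S$. Lemma~\ref{lem:schedule} below would allow $e^{2c}$ to be replaced by $e$, but the rate does not need this.

Theorem~\ref{thm:main} does not say that corrections are unnecessary. For fixed $\rho$, its proof shows that Eq.~\ref{eq:hyp} forces $R=\mathcal{O}(\log T)$ and $N=\mathcal{O}(T^{1/4}\log T)$. The original hypotheses therefore already imply that almost all steps are taken on the server.

\subsection{Convergence uniformly in the growth factor}

\citet{llcg} treat $\rho$ as a fixed hyper-parameter, equal to $1.1$ in their experiments. Their printed statement has to be read in this way, as the next result shows.

\begin{proposition}\label{prop:example}
For every $P$ there are one-dimensional losses satisfying all the assumptions above, with the following property. For arbitrarily large $T$, some choice of $K$, $\rho>1$, $R$ and $S$ satisfies Eqs.~\ref{eq:hyp} and~\ref{eq:Sprinted}, and yet $\|\nabla\cL(\bb^t)\|\ge1/8$ for all $t$.
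\end{proposition}

The original appendix arrives at a version of Eq.~\ref{eq:Sprinted} with $\Gg$ in the denominator:
\begin{equation}\label{eq:Sappendix}
S\,\Gg\ge\Big(\frac{\kappa^2+2\sbias^2}{1-\eta L}-\Gl\Big)K\rho^r\qquad\text{for all }r\le R.
\end{equation}
We read the left side as $0$ when $S=0$. Under this condition the dependence on $\rho$ disappears.

\begin{theorem}[Uniformity in $\rho$]\label{thm:uniform}
Suppose that Assumptions~\ref{as:local} and~\ref{as:server} and Eqs.~\ref{eq:hyp} and~\ref{eq:Sappendix} hold. Let $\cH=\frac1P\sum_p\cL_p$ and $\Delta=\max\{\cL(\bb^1),\cH(\bb^1)\}$. Then, with an absolute constant $C$,
\[
\frac1T\sum_{t=1}^T\E\|\nabla\cL(\bb^t)\|^2\le\frac{C(\Delta+L\sigma^2+B^2)}{\sqrt{PT}}.
\]
\end{theorem}

The original argument does not give this as written. It halves the per-step error $2(\kappa^2+2\sbias^2)$ when summing, and its Lemma~4 loses a factor $K\rho^r$ in the $\kappa^2$ term. Our proof, in Appendix~\ref{app:uniform}, applies the descent inequality to $(1-\lambda)\cL+\lambda\cH$. Moving slightly towards $\cH$ reduces the bias by enough to absorb the drift, while the squared change in the gradient is only $\mathcal{O}(1/\sqrt{PT})$. This is the only proof that uses the smoothness or the nonnegativity of the local losses.

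\section{Concluding Remarks}

The convergence theorem for LLCG follows from the descent inequality and a count of the local steps. The count also marks the limits of the theorem. With $\rho$ fixed and $T$ large, its hypotheses exclude the choices $S=1$ and $S=2$ that \citet{llcg} found effective in practice. Explaining that observation would need a different statement.

\begin{thebibliography}{9}

\bibitem[Ajalloeian \& Stich(2020)]{as}
Ahmad Ajalloeian and Sebastian U. Stich.
On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.

\bibitem[Ghadimi \& Lan(2013)]{gl}
Saeed Ghadimi and Guanghui Lan.
Stochastic first- and zeroth-order methods for nonconvex stochastic programming. \emph{SIAM Journal on Optimization}, 23(4):2341--2368, 2013.

\bibitem[Hardt et~al.(2016)]{hrs}
Moritz Hardt, Benjamin Recht, and Yoram Singer.
Train faster, generalize better: Stability of stochastic gradient descent. In \emph{ICML}, 2016.

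\bibitem[Mai et~al.(2022)]{mai}
Van Sy Mai, Richard J. La, and Tao Zhang.
Federated learning with server learning: Enhancing performance for non-IID data. arXiv:2210.02614, 2022.

\bibitem[Ramezani et~al.(2022)]{llcg}
Morteza Ramezani, Weilin Cong, Mehrdad Mahdavi, Mahmut T. Kandemir, and Anand Sivasubramaniam.
Learn locally, correct globally: A distributed algorithm for training graph neural networks. In \emph{ICLR}, 2022. arXiv:2111.08202.

\bibitem[Stich(2019)]{stich}
Sebastian U. Stich.
Local SGD converges fast and communicates little. In \emph{ICLR}, 2019.

\bibitem[Yang et~al.(2024)]{safari}
Haibo Yang, Peiwen Qiu, Prashant Khanduri, Minghong Fang, and Jia Liu.
Understanding server-assisted federated learning in the presence of incomplete client participation. In \emph{ICML}, 2024. arXiv:2405.02745.

\bibitem[Yu et~al.(2019a)]{yjy}
Hao Yu, Rong Jin, and Sen Yang.
On the linear speedup analysis of communication efficient momentum SGD for distributed non-convex optimization. In \emph{ICML}, 2019. arXiv:1905.03817.

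\bibitem[Yu et~al.(2019b)]{yyz}
Hao Yu, Sen Yang, and Shenghuo Zhu.
Parallel restarted SGD with faster convergence and less communication: Demystifying why model averaging works for deep learning. In \emph{AAAI}, 2019.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Put $a=\eta L$, $\mu=(PT)^{-1/4}$, $m^t=\E_tv^t$ and $\|X\|_{\E}=(\E\|X\|^2)^{1/2}$. In this notation Eq.~\ref{eq:hyp} gives
\begin{equation}\label{eq:scaled}
\frac1{\eta T}=\frac\eta P=\mu^2,\qquad a\le1,\qquad \sum_{r=1}^R(aK\rho^r)^2\le\frac{R\mu^2}{32}.
\end{equation}

\subsection{Useful lemma}

\begin{lemma}[Descent]\label{lem:descent}
Let $\cW\ge0$ be $L$-smooth, let $w^t=\nabla\cW(\bb^t)$, and let
\[
Q_t=2\langle w^t,m^t\rangle-a\|m^t\|^2=\|w^t\|^2+(1-a)\|m^t\|^2-\|w^t-m^t\|^2 .
\]
Then $\frac1T\sum_{t=1}^T\E Q_t\le(2\cW(\bb^1)+L\sigma^2)\mu^2$.
\end{lemma}

\subsection{Main proof of Theorem~\ref{thm:main}}

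\noindent\textbf{There are few local steps.~}
Since $\rho^R\le K_R+1\le2T$, we have $R\le\ln(2T)/\ln\rho$. By Cauchy--Schwarz and Eq.~\ref{eq:scaled},
\begin{equation}\label{eq:count}
aN\le\frac{R\mu}{\sqrt{32}}\le\frac{\ln(2T)}{\sqrt{32}\,T^{1/4}\ln\rho}\le c,
\end{equation}
where the last step uses $\ln x\le(4/e)x^{1/4}$.

\medskip
\noindent\textbf{Each local step has bounded error.~}
Assumption~\ref{as:local} and $\kappa_{\mathbf A}+\kappa_{\mathbf X}\le\sqrt2\kappa$ give $\|v_p^t-\nabla\cL(\bt_p^t)\|_{\E}\le B$. During the local phase of round $r$, the distance $d_t=\max_{p,q}\|\bt_p^t-\bt_q^t\|_{\E}$ therefore starts at $0$ and satisfies
\[
d_{t+1}\le d_t+\eta(Ld_t+2B).
\]
So $Ld_t+2B$ grows by a factor of at most $1+a$ per step. By Jensen's inequality and $\|\bt_p^t-\bb^t\|_{\E}\le d_t$,
\[
\|m^t-\nabla\cL(\bb^t)\|_{\E}\le\|v^t-\nabla\cL(\bb^t)\|_{\E}\le B+Ld_t\le2Be^{aK_r}.
\]

\noindent\textbf{Conclusion.~}
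At server times $m^t=\nabla\cL(\bb^t)$. Apply Lemma~\ref{lem:descent} with $\cW=\cL$ and drop the term $(1-a)\|m^t\|^2\ge0$:
\begin{equation}\label{eq:basic}
\frac1T\sum_{t=1}^T\E\|\nabla\cL(\bb^t)\|^2\le(2\cL(\bb^1)+L\sigma^2)\mu^2+4B^2e^{2aK_R}\,\frac NT.
\end{equation}
By Eq.~\ref{eq:count}, $aK_R\le c$ and $N/T=aN\mu^2/L\le c\mu^2/L$. This proves the theorem. \qed

\subsection{Proof of Lemma~\ref{lem:descent}}

At every time, $v^t$ is an average of $P$ conditionally independent vectors, so $\E_t\|v^t\|^2\le\|m^t\|^2+\sigma^2/P$. Smoothness gives
\[
\E_t\cW(\bb^{t+1})\le\cW(\bb^t)-\eta\langle w^t,m^t\rangle+\frac{\eta a}2\E_t\|v^t\|^2
\le\cW(\bb^t)-\frac\eta2\big(Q_t-L\sigma^2\mu^2\big).
\]
Take expectations, sum over $t$, use $\cW\ge0$, and multiply by $2/(\eta T)=2\mu^2$. \qed

\section{Proof of Theorem~\ref{thm:uniform}}\label{app:uniform}

We keep the notation of Appendix~\ref{app:main} and define
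\[
\beta=\sqrt{\kappa^2+\sbias^2/4},\qquad
\lambda=\min\{1,\;8\mu+2\mu\svar/\beta\},\qquad
\cW=(1-\lambda)\cL+\lambda\cH,
\]
with $\lambda=1$ if $\beta=0$. The function $\cW$ is nonnegative and $L$-smooth. The difference $\nabla\cH-\nabla\cL$ is the average of the vectors $\nabla\cL_p-\nabla\cL_p^{\mathrm{full}}$, so $w^t=\nabla\cW(\bb^t)$ satisfies
\begin{equation}\label{eq:close}
\|w^t-\nabla\cL(\bb^t)\|\le\lambda\kappa\le8\mu\beta+2\mu\svar\le8\mu B.
\end{equation}

\subsection{Useful lemmas}

The first lemma shows that every round is short, whatever the value of $\rho$.

\begin{lemma}\label{lem:schedule}
We have $3a\le\mu$, $\;2a\sqrt{K_R}\le\mu$ and $2aK_R\le\sqrt\mu\le1$.
\end{lemma}

The second shows that mixing in $\cH$ absorbs the drift.

\begin{lemma}\label{lem:track}
If $\mu\le1/16$, then in every round $r$,
\[
\frac{1+\mu}{K_r}\sum_{t\in\Tl}\E\|w^t-h^t\|^2\le\beta^2+3\mu^2\svar^2.
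\]
\end{lemma}

\subsection{Main proof of Theorem~\ref{thm:uniform}}

If $\mu>1/16$, the claim follows from Eq.~\ref{eq:basic}, since $2aK_R\le1$ and $N/T\le1\le256\mu^2$. So assume $\mu\le1/16$.

At a local time, $\|m^t-h^t\|\le\sbias$. Hence
\begin{align*}
2\langle w^t,m^t\rangle&\ge\|w^t\|^2+\|h^t\|^2-\|w^t-h^t\|^2-\tfrac23\|w^t\|^2-\tfrac32\sbias^2,\\
a\|m^t\|^2&\le3a\big(\|w^t\|^2+\|w^t-h^t\|^2+\sbias^2\big).
\end{align*}
Subtracting, and using $3a\le\mu\le1/16$, we get
\[
Q_t\ge\tfrac14\|w^t\|^2+\|h^t\|^2-(1+\mu)\|w^t-h^t\|^2-\tfrac74\sbias^2.
\]
At a server time, Eq.~\ref{eq:close} gives
\[
Q_t\ge\|w^t\|^2+(1-a)\|\nabla\cL(\bb^t)\|^2-64\mu^2B^2.
\]
Sum over all times of round $r$ and apply Lemma~\ref{lem:track}:
\[
\sum_t\E\Big[Q_t-\tfrac14\|w^t\|^2+64\mu^2B^2\Big]\ge(1-a)S\,\Gg-K_r\big(\kappa^2+2\sbias^2-\Gl\big).
\]
The right side is nonnegative. This is clear if the last bracket is negative, and otherwise it follows from Eq.~\ref{eq:Sappendix} and $K_r\le K\rho^r$. Lemma~\ref{lem:descent} now yields
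\[
\frac1T\sum_{t=1}^T\E\|w^t\|^2\le4\big(2\Delta+L\sigma^2+64B^2\big)\mu^2 .
\]
Finally, $\|\nabla\cL(\bb^t)\|^2\le2\|w^t\|^2+128\mu^2B^2$ by Eq.~\ref{eq:close}. \qed

\subsection{Proof of Lemma~\ref{lem:schedule}}

Each $K\rho^r$ is at least $1$, so Eq.~\ref{eq:scaled} gives $a^2\le\mu^2/32$. At least $R/8$ indices satisfy $r\ge7R/8$, and for these $K\rho^r\ge K_R^{7/8}$. Thus Eq.~\ref{eq:scaled} also gives $4a^2K_R^{7/4}\le\mu^2$. The last two claims follow because $1\le K_R\le T\le\mu^{-4}$. \qed

\subsection{Proof of Lemma~\ref{lem:track}}

Let $\alpha^2$, $\zeta^2$ and $\delta^2$ be the averages over $t\in\Tl$ of
\[
\E\|\nabla\cL(\bb^t)-\nabla\cH(\bb^t)\|^2,\qquad
\frac1P\sum\nolimits_p\E\|\nabla\cL_p(\bb^t)-\nabla\cH(\bb^t)\|^2,\qquad
\E\|w^t-h^t\|^2,
\]
respectively. The vectors $A_p=\nabla\cL_p-\nabla\cL_p^{\mathrm{full}}$ have mean $\bar A=\nabla\cH-\nabla\cL$, and
\[
\nabla\cL_p-\nabla\cH=(A_p-\bar A)+(\nabla\cL_p^{\mathrm{full}}-\nabla\cL).
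\]
So $\zeta^2\le2(\kappa_{\mathbf A}^2-\alpha^2)+2\kappa_{\mathbf X}^2$, that is,
\begin{equation}\label{eq:budget}
\alpha^2+\zeta^2/2+\sbias^2/4\le\beta^2.
\end{equation}

Measure a family $(X_p)$ of random vectors by the norm $(\frac1P\sum_p\E\|X_p\|^2)^{1/2}$. Subtracting the mean over $p$ does not increase this norm. Let $D$ be the largest norm of $(\bt_p^t-\bb^t)$ over $t\in\Tl$. This family is obtained by subtracting the mean from $-\eta\sum_j(v_p^j-\nabla\cH(\bb^j))$, where $j$ runs over the earlier times of the round. Split each summand as
\[
\big[\nabla\cL_p(\bt_p^j)-\nabla\cL_p(\bb^j)\big]+\big[\nabla\cL_p(\bb^j)-\nabla\cH(\bb^j)\big]
+\big[\E_jv_p^j-\nabla\cL_p(\bt_p^j)\big]+\big[v_p^j-\E_jv_p^j\big].
\]
The last terms are orthogonal for different $j$, so
\[
D\le\eta\big(K_rLD+K_r\zeta+K_r\sbias+\sqrt{K_r}\,\svar\big).
\]
By Lemma~\ref{lem:schedule}, the first term on the right is at most $D/2$, and then $LD\le\sqrt\mu\,(\zeta+\sbias)+\mu\svar$.

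Now $w^t-h^t=(1-\lambda)(\nabla\cL-\nabla\cH)(\bb^t)+(\nabla\cH(\bb^t)-h^t)$, and $\|\nabla\cH(\bb^t)-h^t\|_{\E}\le LD$. Cauchy--Schwarz and Eq.~\ref{eq:budget} give
\[
\delta\le(1-\lambda)\alpha+\sqrt\mu\,\zeta+\sqrt\mu\,\sbias+\mu\svar\le\beta\sqrt{(1-\lambda)^2+6\mu}+\mu\svar.
\]
If $\lambda<1$, the right side is at most $(1-\lambda/2+3\mu)\beta+\mu\svar=(1-\mu)\beta$. If $\lambda=1$, then $\delta^2\le12\mu\beta^2+2\mu^2\svar^2$. Since $\mu\le1/16$, both cases give $(1+\mu)\delta^2\le\beta^2+3\mu^2\svar^2$. \qed

\section{Proof of Proposition~\ref{prop:example}}

Let $\psi(x)=x^2/2$ for $|x|\le1$ and $\psi(x)=|x|-1/2$ otherwise. Take $\cL(x)=\cL_p^{\mathrm{full}}(x)=\psi(x)$ and $\cL_p(x)=\psi(x-2)$, with exact gradients and starting point $1/2$. Then $L=1$, $\kappa=2$ and $\sbias=\sigma=0$. Let $T=5R\ge4096P^3$, so that $\eta\le1/64$. Choose $K=1$, $S=4$, and $\rho$ with
\[
\rho^R=\frac{4(1-\eta)}{3+\eta}\in(1,4/3).
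\]
Every $K_r$ equals $1$, which agrees with $T=5R$. Eq.~\ref{eq:hyp} holds because $\sum_r\rho^{2r}\le2R$.

A round that starts at $x\in[1/8,1/2]$ moves to $x+\eta$ and then decreases to $(1-\eta)^4(x+\eta)$. This point again lies in $[1/8,1/2]$, because
\[
(1-4\eta)(\tfrac18+\eta)\ge\tfrac18\qquad\text{and}\qquad(1-\eta)^4(\tfrac12+\eta)\le\tfrac12 .
\]
All iterates therefore lie in $[1/8,1]$, where $\cL'(x)=x\ge1/8$ and $\cL_p'(x)=-1$. In particular $\Gl=1$, and the right side of Eq.~\ref{eq:Sprinted} equals $\big(\frac4{1-\eta}-1\big)\rho^R=4=S$. \qed

\end{document}
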